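# One Mixture Suffices: A Short Proof that Multicalibration Is Equivalent to Oblivious Outcome Indistinguishability

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork, Kim, Reingold, Rothblum, and Yona (ALT 2022) extended Outcome Indistinguishability (OI) to general outcome spaces. Their main theorem says that, for linearizing statistics, fooling oblivious distinguishers is equivalent to multicalibration. Its harder direction turns a distinguisher into a calibration test by a non-constructive argument about linear functionals.

We give a simpler proof. We write the test down explicitly and verify it with one identity, obtained by padding an arbitrary outcome distribution so that its statistic takes a fixed value. In the formal setting of the original paper, this gives the theorem with the bound $\varepsilon\le\alpha$ improved to $\varepsilon=\alpha/2$. Under the more permissive notion of consistency in that paper's introduction, the bound $\varepsilon\le\alpha$ can fail. Our proof covers that setting too, and we determine the best constant for every linearizing statistic.

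**Keywords:** Outcome Indistinguishability, Multicalibration, Linearizing Statistics

## 1. Introduction

A predictor can be audited in two ways. *Multicalibration* (Hébert-Johnson et al., 2018) asks that its errors be nearly uncorrelated with every test in a class $\mathcal C$. *Outcome Indistinguishability* (Dwork et al., 2021) asks that no distinguisher in a family $\mathcal A$ can tell Nature's outcomes from outcomes simulated using the predictions. For binary outcomes, the two audits are equivalent.

For richer outcomes, one often predicts only a vector $\rho$ of statistics, such as a few moments (Jung et al., 2021). A prediction then leaves the outcome distribution undetermined. Dwork et al. (2022) therefore introduced *oblivious* distinguishers, whose acceptance probability depends on the outcome distribution only through $\rho$. Their main result restores the equivalence whenever $\rho$ *linearizes*, meaning that the statistic of a mixture is the average of the statistics of its components.

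**Theorem 1 (Informal; Dwork et al., 2022)** *Fix a linearizing statistic. Every class of tests $\mathcal C$ can be converted into oblivious distinguishers $\mathcal A$, so that fooling $\mathcal A$ to within $\varepsilon$ gives multicalibration error $O(\varepsilon)$. Conversely, every family $\mathcal A$ of oblivious distinguishers can be converted into tests $\mathcal C$, so that multicalibration error $\alpha$ gives distinguishing advantage $O(\alpha)$.*

### 1.1. Our Contributions

The first conversion is a one-line construction, which we keep. The substance of the theorem is the second, which Dwork et al. (2022, Section 6) treat in four steps.

1. They represent the statistic as an integral.
2. They compare two integral expressions and infer that the acceptance probability is affine in the statistic.
3. They rescale the unknown coefficients to obtain a bounded test.
4. They sketch how to recover the test by solving a linear system, assumed to be well-conditioned.

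We replace these steps by one formula and one identity (Proposition 7). Each coordinate of the test is a difference of two acceptance probabilities. The identity is the expansion of a single finite mixture, read once for the statistic and once for the distinguisher. The norm bound follows by substitution. No linear functional has to be represented or extended, and no linear system is solved.

**A correction to the constant.** Step 3 of the original proof contains a slip. It shows that the advantage is $\ell_A$ times the calibration error, where $\ell_A\ge1$, and then bounds the advantage by $\alpha/\ell_A$ instead of $\ell_A\alpha$. Whether the conclusion $\varepsilon\le\alpha$ survives depends on which of that paper's two descriptions of a consistent model is used.

- If a model must realize every possible prediction, as in their Definition 9, the conclusion is true. We prove the stronger bound $\varepsilon=\alpha/2$.
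- If a model need only realize the predictions actually made, as in their Section 1.3, the constant must depend on $\rho$. We prove the theorem for every linearizing $\rho$, and Section 5 gives the optimal constant.

In particular, we obtain $\varepsilon\le\alpha$ for every statistic for which it holds.

## 2. Technical Overview

### 2.1. Padding Away the Statistic

Fix an individual and a prediction, and let $p(F)$ be the probability that the distinguisher accepts an outcome drawn from $F$. For binary outcomes, the right test is the acceptance probability on outcome $1$ minus that on outcome $0$. We do the same in each coordinate. Suppose that two *probe* distributions $P_i$ and $N_i$ have statistics $e_i$ and $-e_i$, where $e_i$ is the $i$th standard basis vector, and put
$$c_i=p(P_i)-p(N_i).$$

Now take any distribution $F$, with statistic $u\in[-1,1]^d$. Mix in equal parts $F$ and the $d$ distributions
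$$\frac{1-u_i}{2}P_i+\frac{1+u_i}{2}N_i .$$
The $i$th of these has statistic $-u_ie_i$, so the mixture has statistic $0$, whatever $F$ was. An oblivious distinguisher therefore accepts all such mixtures with the same probability. Expanding that probability shows that $p(F)-\frac12\langle c,u\rangle$ is independent of $F$, which is what the theorem needs.

### 2.2. Related Works and Discussion

The theorem, the definitions, and the distinguisher of Section 4.1 are due to Dwork et al. (2022). The idea of running a distinguisher on fixed distributions comes from their decoding sketch. They use it after arguing that a test exists, whereas we use it to define the test. In later work, Gopalan et al. (2024) apply linearizing statistics to omniprediction, and Farina and Perdomo (2026) reduce online Oblivious OI to multicalibration for distinguishers given in linear form.

The fact that $p$ is affine in $\rho$ is much older. It is the aggregation theorem of Harsanyi (1955), with the coordinates of $\rho$ as individual utilities, $p$ as social welfare, and obliviousness as Pareto indifference. Harsanyi argued with mixtures, treating first homogeneity and then additivity. Fishburn (1970, Theorem 11.1) derives additive utilities by comparing mixtures with equal marginals. Our argument belongs to this tradition.

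Later proofs of Harsanyi's theorem use linear algebra (Border, 1985; Coulhon and Mongin, 1989; Peitler and Schlag, 2026), as does a related result on elicitation (Azrieli et al., 2025, Corollary 2). The shortest such proof we know shows that the pairs $(\rho\{F\}-\rho\{G\},\,p(F)-p(G))$ generate the graph of a partial linear function, and then extends that function (see McCarthy et al., 2019, Theorem 28). This would justify Step 2 above, leaving the coefficients to be bounded and computed. Padding checks explicit coefficients directly. We are not aware of an earlier use of this one-mixture verification, and we invoke none of these results.

## 3. Preliminaries

**Individuals and outcomes.** Nature is a distribution $\mathcal D^*$ over pairs $(X,Y^*)\in\mathcal X\times\mathcal Y$. The set $\mathcal X$ is discrete, and $\mathcal Y$ may be discrete or continuous. We write $\Delta(\mathcal Y)$ for the distributions on $\mathcal Y$, and $\delta_y$ for the point mass at $y$.

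**Statistics.** As in Dwork et al. (2022), a statistic is a map $\rho:\Delta(\mathcal Y)\to[-1,1]^d$. Its *difference set* is
$$S=\{\rho\{F\}-\rho\{G\}:F,G\in\Delta(\mathcal Y)\}.$$

**Definition 2 (Linearization)** *A statistic $\rho$ linearizes if $\rho\{\mathcal D_Y\}=\mathbf E_Z[\rho\{\mathcal D_{Y|Z}\}]$ for every joint distribution $\mathcal D$ of an outcome $Y$ and a random variable $Z$.*

We use two instances of this definition, in which $Z$ takes finitely many values or $Z=Y$.[^1] For convex weights $\lambda_j$, and with $r(y):=\rho\{\delta_y\}$, they read
$$\rho\Big\{\sum_j\lambda_jF_j\Big\}=\sum_j\lambda_j\,\rho\{F_j\},\tag{1}$$
$$\rho\{F\}=\mathbf E_{Y\sim F}[r(Y)].\tag{2}$$
We say that a map satisfying (1) *respects mixtures*.

[^1]: For continuous outcomes, the definition must allow continuous $Z$, both here and in the original paper. Otherwise the total mass of the atoms of $F$ would linearize. This statistic is the same on all point masses, so its oblivious distinguishers ignore the outcome, and the first half of Theorem 1 would fail. The second half uses only (1).

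**Predictors and models.** A predictor is a map $\tilde\rho:\mathcal X\to[-1,1]^d$. A model $\mathcal M:\mathcal X\to\Delta(\mathcal Y)$ is *consistent* with $\tilde\rho$ if $\rho\{\mathcal M(x)\}=\tilde\rho(x)$ for all $x$.

Definition 9 of Dwork et al. (2022) asks for more: distributions $\mathcal M(x;\nu)$ with statistic $\nu$ for every $x$ and every $\nu$. Since statistics are bounded, we read $\nu$ as ranging over $[-1,1]^d$. We call such a model *universal*. It supplies a consistent model $x\mapsto\mathcal M(x;\tilde\rho(x))$ for every predictor, and its existence implies $S=[-2,2]^d$.

**Distinguishers and OI.** A distinguisher is a randomized map $A(x,y;\nu)\in\{0,1\}$, where $\nu$ is the prediction. Write
$$p^A_{x,\nu}(F)=\Pr_{Y\sim F}[A(x,Y;\nu)=1].$$
By the law of total probability, $p^A_{x,\nu}$ respects mixtures.

**Definition 3 (Oblivious Distinguisher)** *$A$ is $\rho$-oblivious if, for all $x$ and $\nu$, the value $p^A_{x,\nu}(F)$ depends on $F$ only through $\rho\{F\}$.*

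**Definition 4 (Oblivious OI)** *Let $\mathcal A$ be a family of $\rho$-oblivious distinguishers. A predictor $\tilde\rho$ is $(\mathcal A,\varepsilon)$-Oblivious OI if $|\mathrm{Adv}_{\mathcal M}(A)|\le\varepsilon$ for every $A\in\mathcal A$ and every consistent $\mathcal M$, where*
$$\mathrm{Adv}_{\mathcal M}(A)=\mathbf E_X\Big[p^A_{X,\tilde\rho(X)}(\mathcal D^*_{Y|X})-p^A_{X,\tilde\rho(X)}(\mathcal M(X))\Big].$$

Our identities hold for each consistent model separately, so they also apply if only universal models are admitted. If no model is admitted, OI is vacuous: it follows trivially from multicalibration and says nothing about the predictor. We therefore assume that a model exists, as the original proof implicitly does.

**Tests and multicalibration.** A *test* is a function $c(x,\nu)\in\mathbb R^d$ with $\|c(x,\nu)\|_1\le1$ everywhere.

**Definition 5 (Multicalibration)** *For a class of tests $\mathcal C$, a predictor $\tilde\rho$ is $(\mathcal C,\alpha)$-multicalibrated if $|\mathrm{Err}(c)|\le\alpha$ for every $c\in\mathcal C$, where*
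$$\mathrm{Err}(c)=\mathbf E_X\Big[\big\langle c(X,\tilde\rho(X)),\ \rho\{\mathcal D^*_{Y|X}\}-\tilde\rho(X)\big\rangle\Big].$$

Dwork et al. (2022) include the absolute value in their Section 2.2 and omit it in their Definition 22. For the one-sided version, include $-c_A$ along with each test $c_A$ constructed below.

## 4. Proving the Equivalence

**Restatement of Theorem 1** *Let $\rho:\Delta(\mathcal Y)\to[-1,1]^d$ linearize.*

**(a)** *For every class of tests $\mathcal C$, there is a family $\mathcal A=\{A^c:c\in\mathcal C\}$ of $\rho$-oblivious distinguishers such that $(\mathcal A,\varepsilon)$-Oblivious OI is equivalent to $(\mathcal C,2\varepsilon)$-multicalibration. Each $A^c$ makes one oracle call to $c$.*

**(b)** *There is a constant $w>0$, depending only on $\rho$, with the following property. For every family $\mathcal A$ of $\rho$-oblivious distinguishers, there is a class of tests $\mathcal C=\{c_A:A\in\mathcal A\}$ such that $(\mathcal C,\alpha)$-multicalibration is equivalent to $(\mathcal A,\alpha/w)$-Oblivious OI.*

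*Any $w>0$ with $[-w,w]^d\subseteq S$ works in (b). In particular, if a universal model exists, then $w=2$ works. Neither construction depends on Nature or on the predictor.*

Say that $A$ and $c$ *match at scale $w$* if, for all $x,\nu,F,G$,
$$w\,\big(p^A_{x,\nu}(F)-p^A_{x,\nu}(G)\big)=\big\langle c(x,\nu),\ \rho\{F\}-\rho\{G\}\big\rangle.\tag{3}$$
Substituting $\nu=\tilde\rho(x)$, $F=\mathcal D^*_{Y|X=x}$ and $G=\mathcal M(x)$, and averaging over $x$, gives
$$w\cdot\mathrm{Adv}_{\mathcal M}(A)=\mathrm{Err}(c)$$
for every consistent $\mathcal M$. It therefore suffices to find a match for each test and for each oblivious distinguisher.

### 4.1. From Tests to Distinguishers

**Proposition 6** *Every test $c$ is matched at scale $2$ by a $\rho$-oblivious distinguisher $A^c$ that calls $c$ once.*

**Proof** Let $A^c(x,y;\nu)$ accept with probability $\frac12+\frac12\langle c(x,\nu),r(y)\rangle$. This lies in $[0,1]$ because $\|c(x,\nu)\|_1\le1$ and $\|r(y)\|_\infty\le1$. By (2),
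$$p^{A^c}_{x,\nu}(F)=\tfrac12+\tfrac12\langle c(x,\nu),\rho\{F\}\rangle,$$
which gives both obliviousness and (3) with $w=2$. ∎

This proves part (a). The formula also shows that the acceptance probability is $\frac12$-Lipschitz in the statistic for the $\ell_\infty$ norm, as in the original paper.

### 4.2. From Distinguishers to Tests

**Proposition 7** *Suppose $[-w,w]^d\subseteq S$ with $w>0$, and fix distributions $P_i,N_i$ with $\rho\{P_i\}-\rho\{N_i\}=we_i$ for $i=1,\dots,d$. If $A$ is $\rho$-oblivious, then*
$$c_A(x,\nu)_i=p^A_{x,\nu}(P_i)-p^A_{x,\nu}(N_i)$$
*defines a test that matches $A$ at scale $w$.*

**Proof** Fix $x,\nu$, and write $p=p^A_{x,\nu}$ and $c=c_A(x,\nu)$. Given a distribution $F$, let $u=\rho\{F\}$ and define its padding
$$F^\circ=\frac1{w+2d}\Big(wF+\sum_{i=1}^d\big[(1-u_i)P_i+(1+u_i)N_i\big]\Big).$$
The weights are nonnegative and sum to $1$. So every $\varphi$ that respects mixtures satisfies
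$$(w+2d)\,\varphi(F^\circ)=w\,\varphi(F)-\sum_iu_i\big(\varphi(P_i)-\varphi(N_i)\big)+\sum_i\big(\varphi(P_i)+\varphi(N_i)\big).\tag{4}$$
The last sum does not depend on $F$.

Take $\varphi=\rho$. The first two terms on the right of (4) cancel, so $\rho\{F^\circ\}$ is the same for every $F$. By obliviousness, so is $p(F^\circ)$.

Now take $\varphi=p$. Then (4) says that $w\,p(F)-\langle c,\rho\{F\}\rangle$ is the same for every $F$. This is (3).

Finally, choose $F,G$ with $\rho\{F\}-\rho\{G\}=w\cdot\mathrm{sgn}(c)$, taking signs coordinatewise. Then (3) gives $\|c\|_1=p(F)-p(G)\le1$. ∎

When a universal model exists, the proposition applies with $w=2$, and the proof of Theorem 1 is complete.

**Arbitrary statistics.** In general, we only need to know that some $w>0$ is available. The set $S$ is symmetric, and it is convex by (1). If $S$ spans $\mathbb R^d$, then it contains the convex hull of a basis and its negative, and hence a cube $[-w,w]^d$.

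Otherwise, some nonzero $b$ is orthogonal to $S$. Then $\langle b,\rho\rangle$ is constant, so one coordinate of $\rho$ is determined by the others. Dropping that coordinate preserves linearization and obliviousness. We leave the input $\nu$ intact, since the proof treats it as a fixed label.

Repeat until the difference set spans. Then apply Proposition 7, and set $c_A$ to zero on the dropped coordinates. If no coordinate remains, every $p^A_{x,\nu}$ is constant and $c_A=0$ works. This proves part (b) for every linearizing statistic. ∎

**The reduction is black-box.** Running $A$ once on a sample from each of the $2d$ probes gives an unbiased estimate of $c_A(x,\nu)$. The average of $n$ independent estimates has variance at most $1/(2n)$ in each coordinate, so its expected $\ell_1$ error is at most $d/\sqrt{2n}$. Given a universal model, one may take the probes to be $\mathcal M(x_0;\pm e_i)$ for any fixed individual $x_0$.

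## 5. Understanding the Constant

This section is not needed for the proof above. It settles the constant when models need only be consistent with the given predictor.

**The bound $\varepsilon\le\alpha$ can fail.** Let $\mathcal Y=\{0,\frac12,1\}$, and consider the first two moments, each normalized to have range $[-1,1]$:
$$\rho\{F\}=\big(2\,\mathbf E_F[Y]-1,\ 2\,\mathbf E_F[Y^2]-1\big).$$
Let $A$ accept exactly when $y=\frac12$. This indicator equals $4y(1-y)$ on $\mathcal Y$. So $A$ accepts with probability $2(\rho_1\{F\}-\rho_2\{F\})$ and is oblivious.

Suppose Nature always outputs $\frac12$, so that the true statistic is $(0,-\frac12)$. The constant predictor $(0,0)$ is consistent with the uniform distribution on $\{0,1\}$. Every test has error at most $\frac12$ in absolute value, yet $A$ has advantage $1$.

**The best constant.** Constant statistics are trivial, so assume $\rho$ is not constant. Let $L$ be the linear span of $S$, and put
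$$w^*=\sup\{t>0:\ L\cap[-t,t]^d\subseteq S\}.$$
Since $S$ is convex, symmetric, and contained in $[-2,2]^d$, we have $0<w^*\le2$.

We use two textbook facts about finite-dimensional spaces. A linear functional on a subspace extends to the whole space with the same norm (Hahn–Banach). If a point $z$ lies outside a nonempty convex set, then some nonzero linear functional is at least as large at $z$ as anywhere on the set (separation).

**Proposition 8** *Theorem 1(b) holds with $w=w^*$. For each $w>w^*$, there are an oblivious distinguisher $A$ and an $\alpha>0$ such that $(\mathcal C,\alpha)$-multicalibration does not imply $(\{A\},\alpha/w)$-Oblivious OI for any class of tests $\mathcal C$.*

**Proof** Fix an oblivious $A$ and a pair $x,\nu$. Section 4.2 provides $w_0>0$ and a vector $c$ satisfying (3) at scale $w_0$. By (3), the functional $\lambda(z)=\langle c,z\rangle/w_0$ has absolute value at most $1$ on $S$. By the definition of $w^*$, it follows that $|w^*\lambda(z)|\le\|z\|_\infty$ on $L$. Hahn–Banach gives a vector $c'$ with $\|c'\|_1\le1$ and $\langle c',z\rangle=w^*\lambda(z)$ on $L$. These vectors, one for each pair $x,\nu$, form a test that matches $A$ at scale $w^*$.

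Now let $w^*<t<w$, and choose $z\in L\setminus S$ with $\|z\|_\infty\le t$. Separation within $L$ gives a nonzero $b\in L$ with
$$\langle b,z\rangle\ge\sup_{s\in S}\langle b,s\rangle.$$
The supremum is finite, and it is positive because $S$ is symmetric and spans $L$. Rescale $b$ so that the supremum equals $1$. All values $\langle b,\rho\{F\}\rangle$ then lie in some interval $[m,m+1]$. Let $A$ accept an outcome $y$ with probability $\langle b,r(y)\rangle-m$. By (2), $A$ is oblivious.

Since $w^*>0$, there are $\eta>0$ and distributions $F,G$ with $\rho\{F\}-\rho\{G\}=\eta z$. Let Nature draw every individual's outcome from $F$, and let the predictor always output $\rho\{G\}$. Every test has absolute error at most $\alpha:=\eta t$. The advantage of $A$ is $\eta\langle b,z\rangle\ge\eta>\alpha/w$. ∎

In this setting, then, the bound $\varepsilon\le\alpha$ holds for a statistic exactly when $w^*\ge1$. No constant independent of $\rho$ is possible: for $0<\gamma\le1$, the statistic $\gamma\,\mathbf E[Y]$ of a binary outcome has $w^*=\gamma$.
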